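# Centralized Group Equitability beyond Additivity: Bounded Envy for Groups of Equal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible items to agents who belong to groups, when a centralized allocator wants the groups to be treated equitably. Wang et al. introduced *centralized group equitability up to one item* (CGEQ1), combined it with envy-freeness up to one item (EF1) in three additive special cases, and asked what can be achieved beyond additive valuations. We allow the allocator's valuation to be an arbitrary monotone set function. For $k$ groups of equal size and agents with additive valuations, we prove that some complete allocation is CGEQ1 and envy-free up to $O(k^2)$ items. The bound holds for every $k$ and every common group size, and is independent of the numbers of agents and items. When the number of agents is a prime power, the same holds for arbitrary monotone agents. In both results the $k$ group bundles can be handed to the groups in any order, and for this stronger property $\Omega(\sqrt k)$ items are necessary. If two groups differ in size, a submodular allocator can force envy that grows linearly with the number of items. Our results are existential, and they do not decide whether EF1 itself is attainable for equal groups.

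## 1 Introduction

The standard fairness guarantee for indivisible items is envy-freeness up to one item (EF1), which can be achieved for all monotone valuations [LMMS04, Bud11]. It accounts only for the recipients. In many applications the items are distributed by an authority that has its own view of what a fair outcome is.

**Allocator's Preference.** Bu et al. [BLL+23] modeled this view by giving the allocator her own valuations. Wang et al. [WLW+25] added a group structure: staff belong to departments, families belong to communities, and the allocator compares the per-capita values of the groups' bundles. They called the resulting notion CGEQ1. Assuming additive valuations throughout, they obtained EF1+CGEQ1 allocations for identical agents, for a common ranking of the items, and for a binary allocator. They left open both the general additive case and the extension to submodular or subadditive valuations.

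**Our Study: A Non-Additive Allocator.** We address the second direction. An allocator who looks at a whole group has good reasons not to be additive. She may value a department's equipment by the range of experiments it supports, so that duplicates add little and some instruments are useful only together.

Each requirement is easy to meet alone. Giving each item to a currently poorest group yields CGEQ1 for any monotone allocator. Each group can then divide its share in an EF1 way. The difficulty is envy *across* groups, which this procedure does not control.

| Group sizes | Allocator | Agents | Items removed to eliminate envy |
|---|---|---|---|
| Equal | Monotone | Additive | $O(k^2)$ suffice (Thm 1) |
| Equal, $n$ a prime power | Monotone | Monotone | $2k^2+8k$ suffice (Thm 2) |
| Equal, interchangeable lots | Any | Binary additive | $\Omega(\sqrt k)$ needed (Prop 1) |
| Not all equal | Submodular | Identical additive | $m/n-1$ needed (Prop 2) |

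*Table 1: Our results for complete CGEQ1 allocations with $n$ agents, $m$ items and $k$ groups. The last two rows are worst-case bounds.*

### 1.1 Our Contribution

We keep CGEQ1 exact, allocate every item, and ask the following question.

> *When can an arbitrary monotone allocator obtain CGEQ1 while envy stays bounded, however many agents and items there are?*

For a fixed number of groups and additive agents, the answer is: exactly when the groups have equal size.

- **Additive agents.** With $k$ equal groups, CGEQ1 is compatible with envy-freeness up to $O(k^2)$ items (Theorem 1). No arithmetic condition is placed on $k$ or on the group size. To our knowledge, no bound independent of $n$ and $m$ was known for a non-additive allocator, even with two groups.
- **Monotone agents.** With equal groups and $n$ a prime power, all valuations may be arbitrary monotone functions (Theorem 2).
- **Interchangeability.** Both theorems cut the items into $k$ *lots* such that any group can take any lot. For this guarantee, a polynomial dependence on $k$ is unavoidable (Proposition 1).
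- **Unequal groups.** For every non-constant vector of group sizes, no bound independent of $m$ exists (Proposition 2).

Theorem 1 rests on two new tools. The first shows that $k$ markets, one for each group, can be cleared with prices from one common space of dimension $O(k)$. This replaces the envy constraints of all agents by $O(k)$ linear equations per bundle. The second is a form of iterated rounding that works continuously in parameters. It leaves enough freedom to equalize a non-additive function afterwards.

The bounds are meant for a few large groups, and we have not optimized constants. We give no efficient algorithm, and we do not settle the additive EF1+CGEQ1 question of [WLW+25].

Section 2 gives the definitions. Sections 3 and 4 prove Theorem 1, Section 5 proves Theorem 2, and Section 6 gives the lower bounds. Section 7 concludes.

### 1.2 Related Work

**Fairness from the Agents' and Allocator's Perspectives.** For singleton groups and additive valuations, EF1 can be achieved for both sides [BLL+23]. Barman et al. [BELS25] derive this from an algorithm of Biswas and Barman [BB18] and ask about monotone common valuations. With two agents, monotonicity suffices [BLL+23]. Dupré la Tour [Dup26] handles several additive common valuations. His bound loses a factor depending on $m$ unless the number of bundles is a prime power.

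**Group Fairness.** Scarlett et al. [STZ23] and Deligkas et al. [DFI+26] also combine individual and group fairness. In their models a group's value is derived from its members' valuations. Their guarantees of EF1 at both levels, with envy measured across groups, concern restricted valuation classes.

**Non-Additive Valuations.** The non-additive discrepancy bounds of [DF25, HMMS25] grow with the number of functions and need a prime or prime-power number of parts. Recent work [BFD26, EPC26] finds nearly equal-valued partitions into any number of parts of equal cardinality. For different valuations, [BFD26] obtains balanced EF1 allocations when the number of agents is a prime power. These results concern a single level of bundles, whereas we equalize the allocator's value on *unions* of bundles.

**Techniques.** We borrow iterated rounding from Beck and Fiala [BF81], and the Grassmannian lemma from the center transversal theorem [ZV90, Dol92]. The induction over prime factors by separating sets is due to Akopyan, Avvakumov and Karasev [AAK18]. Reserving favorite items adapts a device from [MS22, Dup26]. Theorem 2 follows the equivariant approach to envy-free division in [AK21, JPZ21, Sob22].

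## 2 Preliminaries

### 2.1 Notations

There is a set $\mathcal O$ of $m$ items, and $n$ agents are partitioned into groups $G_1,\dots,G_k$, where $k\ge2$. Agent $i$ has a valuation $v_i$ and the allocator has a valuation $u$. All valuations are monotone and vanish on the empty set. An *allocation* is a partition $(A_1,\dots,A_n)$ of $\mathcal O$, and $B_p=\bigcup_{i\in G_p}A_i$ is the bundle of group $p$. When the groups have equal size, we call this size $w$, so $n=kw$.

We write $\mathbf 1_S\in\mathbb R^{\mathcal O}$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_{\mathcal O}$. The coordinatewise product is $x\circ y$, and $\|\cdot\|$ is the $\ell_1$ norm. A coordinate is *fractional* if it lies in $(0,1)$. Given a subspace $V\subseteq\mathbb R^{\mathcal O}$, we write $x\equiv y$ if $x-y$ is orthogonal to $V$.

### 2.2 Fairness Notions

**Definition 1 (Envy-Freeness up to $c$ Items).** An allocation is EF$c$ if, for all agents $i,i'$, there is $D\subseteq A_{i'}$ with $|D|\le c$ and $v_i(A_i)\ge v_i(A_{i'}\setminus D)$.

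**Definition 2 (CGEQ1 [WLW+25]).** An allocation is CGEQ1 if, for all groups $p,q$ with $B_q\neq\emptyset$, some $o\in B_q$ satisfies
$$u(B_p)/|G_p|\ \ge\ u(B_q\setminus\{o\})/|G_q|.$$

**Definition 3 (Lots).** Suppose the groups have equal size, and let $(S_1,\dots,S_k)$ be a partition of $\mathcal O$ into *lots*.

- The lots are *equitable* if every nonempty lot $S$ contains an item $o$ with $u(S\setminus\{o\})\le\min_j u(S_j)$.
- The lots are *$c$-interchangeable* if, for every bijection between lots and groups, the groups can divide their lots so that the resulting allocation is EF$c$.

Equitable $c$-interchangeable lots give an allocation that is CGEQ1 and EF$c$.

We extend set functions to fractional bundles as follows. For $z\in[0,1]^{\mathcal O}$, let $\operatorname{core}(z)=\{o:z_o\ge\frac34\}$ and $\operatorname{hull}(z)=\{o:z_o>\frac12\}$. For a monotone function $f$, let
$$\hat f(z)=4\int_{1/2}^{3/4}f(\{o:z_o>\lambda\})\,d\lambda .$$
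The function $\hat f$ is continuous, and $f(\operatorname{core}(z))\le\hat f(z)\le f(\operatorname{hull}(z))$.

**Lemma 1.** *If $z_1,\dots,z_k\ge0$ sum to $\mathbf 1$ and $\hat u(z_j)=\tau$ for all $j$, then there are equitable lots with $S_j\supseteq\operatorname{core}(z_j)$ for all $j$.*

*Proof.* The hulls of the $z_j$ are disjoint. Start with $S_j=\operatorname{core}(z_j)$, which has value at most $\tau$. Add items of $\operatorname{hull}(z_j)$ one at a time until $u(S_j)\ge\tau$. Now every lot has value at least $\tau$, and every nonempty lot has an item whose removal leaves value at most $\tau$.

Give the remaining items, one at a time, to a lot of minimum value. The minimum never decreases, and a lot that receives an item can use it as the item to be removed. Hence the final lots are equitable. ∎

## 3 Additive Agents' Valuations

In this section the agents are additive and the allocator is monotone. The idea is to let every group make a *plan* for dividing the whole item set among its members. We then cut the items into lots that meet each planned bundle in nearly a $1/k$ fraction, as measured by the common prices. A group divides whichever lot it receives according to its plan.

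**Theorem 1.** *Suppose there are $k$ groups of equal size, the agents' valuations are additive, and the allocator's valuation is monotone. Then there are equitable $c$-interchangeable lots with $c=O(k^2)$. In particular, some allocation is CGEQ1 and EF$c$.*

The proof uses three lemmas. The first produces fractional plans and the common prices.

**Lemma 2.** *Let every group have size $w$. Let $a_i\in\mathbb R^{\mathcal O}$ be a vector for each agent $i$, and let $V_0$ be a subspace containing $\mathbf 1$. There are a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+k$, vectors $x_i\ge0$, and vectors $\ell_i\in V$ such that:*

1. *$\sum_{i\in G_p}x_i=\mathbf 1$ for every group $p$;*
2. *$x_i\equiv\mathbf 1/w$ for every agent $i$;*
3. *$\ell_i\ge a_i$ coordinatewise, with equality on the support of $x_i$.*

*Proof.* Let $H=V_0^\perp$ and $N=\dim H$. If $N\le k$, take $V=\mathbb R^{\mathcal O}$, $x_i=\mathbf 1/w$ and $\ell_i=a_i$.

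Otherwise, let $\mathrm{Gr}$ be the Grassmannian of $(N-k)$-dimensional subspaces of $H$. We use the following fact [ZV90, Dol92]: any $k$ continuous maps $\sigma_1,\dots,\sigma_k:\mathrm{Gr}\to H$ with $\sigma_p(U)\in U$ have a common zero. It expresses that the $k$th power of the top Stiefel–Whitney class of the tautological bundle is nonzero.

For $U\in\mathrm{Gr}$, let $P(U)=\{y\in U:\mathbf 1/w+y\ge0\}$. These polytopes are uniformly bounded because $U\perp\mathbf 1$, and the correspondence $P$ has a closed graph. It is also lower hemicontinuous. Indeed, if $U_\nu\to U$, $y\in P(U)$ and $0<\lambda<1$, then the projection of $\lambda y$ onto $U_\nu$ eventually lies in $P(U_\nu)$.

For $\varepsilon>0$, let $y_i^\varepsilon(U)$ be the unique maximizer of $\langle a_i,y\rangle-\varepsilon\langle y,y\rangle$ on $P(U)$. It is continuous in $U$ by the maximum theorem. Applying the fact above to $\sigma_p=\sum_{i\in G_p}y_i^\varepsilon$ gives a subspace at which all $k$ sums vanish.

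Let $\varepsilon\to0$ and pass to a convergent subsequence. By continuity of $P$, we obtain $U$ and maximizers $y_i$ of $\langle a_i,\cdot\rangle$ on $P(U)$ with $\sum_{i\in G_p}y_i=0$ for all $p$.

Set $V=U^\perp$ and $x_i=\mathbf 1/w+y_i$. Properties 1 and 2 hold. Since $x_i$ maximizes $\langle a_i,x\rangle$ subject to $x\ge0$ and $x\equiv\mathbf 1/w$, linear programming duality and complementary slackness give property 3. ∎

The second lemma rounds the plan of one group.

**Lemma 3.** *Let $\dim V\le r$ with $r\ge1$, and let $(x_i)_{i\in G}$ be nonnegative vectors summing to $\mathbf 1$. There are a partition $(P_i)_{i\in G}$ of $\mathcal O$ and vectors $y_i\in[0,1]^{\mathcal O}$ such that:*

1. *$y_i\equiv x_i$, and the support of $y_i$ lies in that of $x_i$;*
2. *$y_i$ has at most $2r$ fractional coordinates, and agrees with $\mathbf 1_{P_i}$ on all other coordinates.*

*Proof.* Start with $t_i=x_i$. We modify $t$ while keeping $\sum_it_i=\mathbf 1$, and we never change an entry equal to $0$ or $1$. Agent $i$ is *active* while $t_i$ has more than $2r$ fractional coordinates, and during this time we maintain $t_i\equiv x_i$. At the first moment she is inactive, we record $y_i=t_i$.

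Suppose some agent is active and $t$ has $e$ fractional entries. At most $e/2$ items have fractional entries, and each imposes one equation. Fewer than $e/(2r)$ agents are active, and each imposes at most $r$ equations. There are thus fewer than $e$ equations, so we can move until another entry becomes integral.

When no agent is active, give each item to an agent with a positive entry for it. ∎

The third lemma is the only place where $u$ enters. We prove it in Section 4.

**Lemma 4.** *Let $u$ be monotone and $\dim V\le r$. Let $\mathcal C$ be a finite family of subsets of $\mathcal O$ in which each item belongs to at most $\Delta$ members, where $\Delta\ge1$. Put $\eta=16(r+1)\Delta+8k^2+2$. There are $k$ equitable lots such that, for every lot $S$ and every $C\in\mathcal C$, some $s\in[0,1]^{\mathcal O}$ supported in $C$ satisfies*
$$s\equiv\mathbf 1_C/k\qquad\text{and}\qquad\|s-\mathbf 1_{C\cap S}\|\le\eta .$$

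*Proof of Theorem 1.* Let $r=2k+1$ and $\Delta=2k$, and take $\eta$ from Lemma 4. Put
$$\beta=\eta+2r=72k^2+68k+4,\qquad\kappa=3k\beta .$$
We prove the theorem with $c=8\beta$. We may assume $m\ge w\kappa$ by adding dummy items that affect no valuation, since deleting them afterwards preserves both properties of the lots.

**Phase 1: Reserves.** Treat each group $G_p$ separately, starting from all of $\mathcal O$. Its members take turns, each reserving her $\kappa$ favorite items among those not reserved by an earlier member of $G_p$. Let $R_i$ be the reserve of $i$, and let $R^p=\bigcup_{i\in G_p}R_i$.

For $i\in G_p$, let $a_i(o)=v_i(o)$ for $o\notin R^p$ and $a_i(o)=0$ for $o\in R^p$. Put $\theta_i=\max_o a_i(o)$. Every item of $R_i$ is worth at least $\theta_i$ to agent $i$.

**Phase 2: Plans.** Apply Lemma 2 with $V_0=\operatorname{span}\{\mathbf 1,\mathbf 1_{R^1},\dots,\mathbf 1_{R^k}\}$, so that $\dim V\le r$. Then apply Lemma 3 to each group, obtaining $P_i$ and $y_i$. Let $C_i=\{o:y_i(o)=1\}\subseteq P_i$.

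**Phase 3: Lots.** Apply Lemma 4 to the family of all sets $C_i$ and $R_i$. Within one group, an item belongs to at most one $C_i$ and at most one $R_i$, so $\Delta=2k$ is valid. If $G_p$ receives the lot $S$, its member $i$ gets
$$A_i=S\cap\big((P_i\setminus R^p)\cup R_i\big).$$
These sets partition $S$.

The lots are equitable, so it remains to bound the envy. Fix any bijection between lots and groups, and write $S(i)$ for the lot of agent $i$'s group.

Apply the conclusion of Lemma 4 to $R_i$. Since $\mathbf 1\in V$, the coordinates of the corresponding vector $s$ sum to $\kappa/k=3\beta$. Hence
$$2\beta\le|R_i\cap S(i)|\le4\beta. \tag{1}$$

Next, let $s_i$ be the vector given by Lemma 4 for $C_i$ and $S(i)$, and set $\tilde y_i=s_i+(y_i-\mathbf 1_{C_i})/k$. This vector is nonnegative and supported in the support of $x_i$. Moreover,
$$\tilde y_i\equiv y_i/k\equiv\mathbf 1/n,\qquad\|\tilde y_i-\mathbf 1_{P_i\cap S(i)}\|\le\eta+2r=\beta. \tag{2}$$
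For the norm bound, the coordinates in $C_i$ contribute at most $\eta$. The fractional coordinates of $y_i$ contribute at most $2r$, and both vectors vanish elsewhere.

Fix $i\in G_p$ and any other agent $i'$. By (2) and property 3 of Lemma 2,
$$\langle a_i,\tilde y_{i'}\rangle\le\langle\ell_i,\tilde y_{i'}\rangle=\langle\ell_i,\tilde y_i\rangle=\langle a_i,\tilde y_i\rangle .$$
All coordinates of $a_i$ lie in $[0,\theta_i]$, so (2) and then (1) give
$$a_i\big(P_{i'}\cap S(i')\big)\le a_i\big(P_i\cap S(i)\big)+2\beta\theta_i\le v_i(A_i). \tag{3}$$

Remove from $A_{i'}$ the items of $R_{i'}\cap S(i')$ and of $P_{i'}\cap S(i')\cap R^p$. What remains lies in $(P_{i'}\cap S(i'))\setminus R^p$, where $v_i$ and $a_i$ agree. By (3), agent $i$ does not envy it.

The first removed set has at most $4\beta$ items by (1). Since $\mathbf 1_{R^p}\in V$, (2) bounds the size of the second by
$$\langle\mathbf 1_{R^p},\tilde y_{i'}\rangle+\beta=w\kappa/n+\beta=4\beta .$$
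Thus the allocation is EF$(8\beta)$. ∎

**Remark 1.** If the lots are assigned by a uniformly random cyclic shift, every outcome is CGEQ1 and EF$c$. In addition, the bundles of all groups have the same distribution. The groups are then exactly equal in expectation under every set function at once.

## 4 Equitable Lots

We now prove Lemma 4. We split the items once for each prime factor of $k$. Each split must be nearly integral and nearly even on every member of $\mathcal C$. It must also be flexible enough to equalize $u$.

Let $L=8(r+1)\Delta$ and fix a prime $\rho$. The space of fractional $\rho$-way splits is the product of simplices
$$\Omega=\Big\{t=(t_1,\dots,t_\rho):t_j\in[0,1]^{\mathcal O},\ \textstyle\sum_jt_j=\mathbf 1\Big\}.$$
The group $\mathbb Z_\rho$ acts on $\Omega$ by cyclic shifts and fixes the even split $t^*=(\mathbf 1/\rho,\dots,\mathbf 1/\rho)$.

A *test* is a pair $(C,E)$, where $C\subseteq\mathcal O$ and $E\subseteq\mathbb R^{\mathcal O}$ is an affine subspace of codimension at most $r+1$ containing $\mathbf 1/\rho$. Let $M(C,E)$ be the union of the closed faces of $[0,1]^{\mathcal O}$ that meet $E$ and have at most $L$ free coordinates in $C$. For a finite family $\mathcal T$ of tests, define
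$$X(\mathcal T)=\{t\in\Omega:\ t_j\in E\cup M(C,E)\text{ for all }j\text{ and all }(C,E)\in\mathcal T\}.$$
This set is closed, is invariant under $\mathbb Z_\rho$, and contains $t^*$. Let $X^\circ(\mathcal T)$ consist of its points with at most $8\rho$ fractional entries in total.

The next lemma is the continuous form of iterated rounding.

**Lemma 5.** *Suppose each item lies in the set $C$ of at most $2\Delta$ tests of $\mathcal T$. Let $Y$ be a finite free $\mathbb Z_\rho$-CW complex of dimension at most $2\rho$, with a possibly empty invariant subcomplex $Y'$. Every equivariant map $Y\to X(\mathcal T)$ that sends $Y'$ into $X^\circ(\mathcal T)$ is equivariantly homotopic, relative to $Y'$, to a map into $X^\circ(\mathcal T)$.*

*Proof.* Let $Q$ be a relatively open face of $\Omega$ that meets $X(\mathcal T)$, and suppose its points have $e$ fractional entries. An item with $b\ge2$ fractional entries contributes $b-1\ge b/2$ to the dimension of $Q$. Hence $\dim Q\ge e/2$.

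As $t$ ranges over $Q$, the vector $t_j$ stays in one open face of the cube. For each test $(C,E)$, this face is either contained in $M(C,E)$ or disjoint from it. In the first case, the test places no condition on $t_j$. In the second case, it requires $t_j\in E$, and we call the pair consisting of the test and $j$ *binding*.

For a binding pair, $t_j$ has more than $L$ fractional coordinates in $C$. Otherwise, for $t\in Q\cap X(\mathcal T)$, the smallest closed face containing $t_j$ would meet $E$ and so lie in $M(C,E)$. There are therefore at most $2\Delta e/L$ binding pairs. Together they impose at most $2\Delta(r+1)e/L=e/4$ equations.

It follows that $Q\cap X(\mathcal T)$ is a relatively open convex polytope of dimension at least $e/4$. Its relative boundary consists of points of $X(\mathcal T)$ with fewer than $e$ fractional entries. Taking the faces in increasing order of $e$, we obtain $X(\mathcal T)$ from $X^\circ(\mathcal T)$ by attaching cells of dimension greater than $2\rho$.

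A disc of dimension at most $2\rho$ whose boundary lies in $X^\circ(\mathcal T)$ can be pushed off these cells while its boundary stays fixed [Hat02, Section 4.1]. Do this for one cell in each orbit of cells of $Y\setminus Y'$, in order of dimension, and extend by the free action. ∎

Put $\eta_0=2L+2$. Let $Z(d,f)$ be the set of vectors $z\in[0,1]^{\mathcal O}$ with at most $f$ fractional coordinates such that every $C\in\mathcal C$ has a *witness*. A witness is a vector $s\in[0,1]^{\mathcal O}$, supported in $C$, with
$$s\equiv\mathbf 1_C/d\qquad\text{and}\qquad\|s-z\circ\mathbf 1_C\|\le\eta_0 .$$
The set $Z(d,f)$ is the intersection of a polytope with a skeleton of the cube. It is therefore compact and locally path connected.

Let $\Sigma$ be the unit sphere of $\mathbb C^{\rho-1}$. It has dimension $2\rho-3$, and $\mathbb Z_\rho$ acts freely on it by multiplication by roots of unity.

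**Lemma 6.** *For every path $z:[0,1]\to Z(d,f)$, there is a continuous equivariant map $t:\Sigma\times[0,1]\to\Omega$ such that*
$$z(\lambda)\circ t_j(\xi,\lambda)\in Z(d\rho,f+8\rho)\qquad\text{for all }\xi,\lambda,j .$$

*Proof.* Choose $0=\lambda_0<\dots<\lambda_N=1$ so that $\|z(\lambda)-z(\lambda_b)\|\le1$ for $\lambda\in[\lambda_{b-1},\lambda_b]$. For each $b\in\{1,\dots,N\}$ and each $C\in\mathcal C$, choose a witness $s$ for $z(\lambda_b)$. Let $\delta$ be the coordinatewise absolute value of $s-z(\lambda_b)\circ\mathbf 1_C$, and define
$$E=\{y:\ s\circ y\equiv s/\rho,\ \ \langle\delta,y\rangle=\|\delta\|/\rho\}.$$
These pairs $(C,E)$ form a family $\mathcal T_b$ of tests. Set $\mathcal T_0=\mathcal T_{N+1}=\emptyset$.

For $0\le b\le N$, apply Lemma 5 to the constant map with value $t^*$. This gives an equivariant map $g_b:\Sigma\to X^\circ(\mathcal T_b\cup\mathcal T_{b+1})$. Both $g_{b-1}$ and $g_b$ are equivariantly homotopic to the constant map inside $X(\mathcal T_b)$, so they are homotopic to each other there. A second application of Lemma 5 moves this homotopy into $X^\circ(\mathcal T_b)$ without changing its ends. Let $t$ be the concatenation of these homotopies, with the $b$th one running on $[\lambda_{b-1},\lambda_b]$.

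Fix $\lambda\in[\lambda_{b-1},\lambda_b]$, $\xi\in\Sigma$ and $j$. The vector $z(\lambda)\circ t_j$ has at most $f+8\rho$ fractional coordinates. For each test $(C,E)\in\mathcal T_b$, there is $y\in E\cap[0,1]^{\mathcal O}$ that differs from $t_j$ in at most $L$ coordinates of $C$. Then $s\circ y\equiv\mathbf 1_C/(d\rho)$, and
$$\|s\circ y-z(\lambda)\circ t_j\circ\mathbf 1_C\|\le\langle\delta,y\rangle+\|z(\lambda_b)-z(\lambda)\|+L\le\frac{\eta_0}{2}+1+L=\eta_0 .$$
Thus $s\circ y$ is the required witness. ∎

We also need a relative Borsuk–Ulam theorem. Its proof is Dold's argument [Dold83].

**Lemma 7.** *Let $\Phi:\Sigma\times[0,1]\to\mathbb R^\rho$ be continuous and equivariant, where $\mathbb Z_\rho$ shifts the coordinates. If all coordinates of $\Phi$ are negative on $\Sigma\times\{0\}$ and positive on $\Sigma\times\{1\}$, then $\Phi$ has a zero.*

*Proof.* Suppose not. Extend $\Phi$ at the two ends by straight-line homotopies to $-(1,\dots,1)$ and $(1,\dots,1)$, and normalize. This gives an equivariant map from the suspension of $\Sigma$ to the unit sphere of $\mathbb R^\rho$.

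The target is the suspension of the unit sphere $\Sigma_0$ of the sum-zero hyperplane, and the map sends poles to poles. The sphere $\Sigma_0$ has dimension $\rho-2$ and a free action, while $\Sigma$ is $(2\rho-4)$-connected. Hence there is an equivariant map $\Sigma_0\to\Sigma$.

Composing with its suspension gives an equivariant self-map of the suspension of $\Sigma$ that fixes both poles. This self-map factors through a sphere of smaller dimension, so its Lefschetz number is $1$.

On the other hand, all cells other than the poles lie in free orbits. After equivariant cellular approximation, each such orbit contributes a multiple of $\rho$ to the Hopf trace formula, and each pole contributes $1$. The Lefschetz number is therefore congruent to $2$ modulo $\rho$, a contradiction. ∎

*Proof of Lemma 4.* Write $k=\rho_1\cdots\rho_h$ as a product of primes. For $0\le b\le h$, put
$$d_b=\rho_1\cdots\rho_b,\qquad Z_b=Z\big(d_b,\ 8(\rho_1+\dots+\rho_b)\big).$$
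We have $\mathbf 1\in Z_0$, so every $Z_b$ is nonempty by Lemma 6.

Let $I=[-1,u(\mathcal O)+1]$. Let $W_b$ be the set of pairs $(z,\tau)\in Z_b\times I$ such that $z$ is a sum of $k/d_b$ vectors of $Z_h$, each with $\hat u$-value $\tau$. This set is compact. It avoids the *bottom* $\tau=-1$ and the *top* $\tau=u(\mathcal O)+1$.

We show by downward induction on $b$ that every path in $Z_b\times I$ from the bottom to the top meets $W_b$. For $b=h$, this is the intermediate value theorem applied to $\tau-\hat u(z)$.

Assume the statement for $b+1$. The path components of $(Z_{b+1}\times I)\setminus W_{b+1}$ are open, and none meets both the bottom and the top. Let $\varphi$ be the distance to $W_{b+1}$, taken with a minus sign on the components that meet the bottom. Then $\varphi$ is continuous, negative on the bottom, positive on the top, and zero exactly on $W_{b+1}$.

Given a path $(z(\lambda),\tau(\lambda))$ from the bottom to the top of $Z_b\times I$, take $t$ from Lemma 6 with $\rho=\rho_{b+1}$. Define
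$$\Phi_j(\xi,\lambda)=\varphi\big(z(\lambda)\circ t_j(\xi,\lambda),\ \tau(\lambda)\big).$$
By Lemma 7, all the $\Phi_j$ vanish at some $(\xi,\lambda)$. The $\rho$ vectors $z(\lambda)\circ t_j$ sum to $z(\lambda)$, and each lies in $W_{b+1}$ when paired with the same value $\tau(\lambda)$. Hence $(z(\lambda),\tau(\lambda))\in W_b$, which completes the induction.

Apply the statement with $b=0$ to the path $\{\mathbf 1\}\times I$. We obtain $z_1,\dots,z_k\in Z_h$ that sum to $\mathbf 1$ and have equal $\hat u$-values. Lemma 1 turns them into equitable lots.

Since $\rho_1+\dots+\rho_h\le k$, at most $8k^2$ items are fractional in some $z_j$. On all other items, $\mathbf 1_{S_j}$ agrees with $z_j$. The witnesses for $z_j$ therefore satisfy the lemma with error $\eta_0+8k^2=\eta$. ∎

## 5 Monotone Agents' Valuations

Non-additive agents cannot be described by price vectors. When $n$ is a prime power, symmetry can replace the prices. We arrange that every agent has a favorite bundle in every lot, and that each group can be matched to such bundles within each lot.

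**Theorem 2.** *Suppose there are $k$ groups of equal size, $n$ is a prime power, and all valuations are monotone. Then there are equitable $c$-interchangeable lots with $c=2k^2+8k$.*

*Proof.* Both $w$ and $k$ are powers of the same prime $\rho$. Let $\Gamma=\Gamma_1\times\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ are elementary abelian $\rho$-groups of orders $w$ and $k$. We index the bundles by $\gamma=(h,j)\in\Gamma$, where $j$ indicates the lot.

Put $D=2nk$. Lay the items out as consecutive unit intervals, cut this line at $D$ points, and label each piece by an element of $\Gamma$. These configurations form the join $\Gamma^{*(D+1)}$, a $(D-1)$-connected complex on which $\Gamma$ acts freely by translating labels. Each configuration determines, continuously, fractional bundles $t_\gamma$ that sum to $\mathbf 1$ and split at most $D$ items. Let $z_j=\sum_ht_{(h,j)}$.

For each agent define the monotone function
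$$f_i(S)=\min\{v_i(S\setminus T):|T|\le8k\}.$$
Choose $\varepsilon>0$ smaller than every positive difference between two values of any $v_i$. Let $\mu_{ij}=\max_h\hat f_i(t_{(h,j)})$. For fixed $i$ and $j$, let $\omega_{ihj}$ be proportional to
$$\max\{0,\ \hat f_i(t_{(h,j)})-\mu_{ij}+\varepsilon\},$$
normalized so that $\sum_h\omega_{ihj}=1$. Consider the following conditions:

1. For each agent $i$, the number $\mu_{ij}$ is independent of $j$.
2. $\sum_{i\in G_p}\omega_{ihj}=1$ for all $p,h,j$.
3. $\hat u(z_j)$ is independent of $j$.
4. $\sum_o\min\{t_\gamma(o),1-t_\gamma(o)\}$ is independent of $\gamma$.

They describe the zeros of a continuous equivariant map into a real representation of $\Gamma$ of dimension
$$n(k-1)+k^2(w-1)+(k-1)+(n-1)\le D .$$
Each summand of this representation consists of functions on $\Gamma$ or $\Gamma_2$ with sum zero, so it has no nonzero fixed vector.

Volovikov's theorem [Vol96] states that, for an elementary abelian $\rho$-group, every equivariant map from a $(D-1)$-connected free complex into a representation of dimension at most $D$ without nonzero fixed vectors has a zero. We fix a configuration satisfying all four conditions.

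Each split item contributes at most $1$ in total to the $n$ sums in condition 4. Each sum is therefore at most $D/n=2k$. An item of $\operatorname{hull}(t_\gamma)\setminus\operatorname{core}(t_\gamma)$ contributes more than $1/4$, so
$$|\operatorname{hull}(t_\gamma)\setminus\operatorname{core}(t_\gamma)|\le8k. \tag{4}$$

By condition 3 and Lemma 1, there are equitable lots with $S_j\supseteq\operatorname{core}(z_j)$. The lot $S_j$ contains the disjoint sets $\operatorname{core}(t_{(h,j)})$ for $h\in\Gamma_1$. Its remaining items are all split, so there are at most $D$ of them. Distribute them evenly to obtain bundles $A_\gamma$, each consisting of $\operatorname{core}(t_\gamma)$ and at most $D/w=2k^2$ further items.

Suppose $G_p$ receives $S_j$. By condition 2, the matrix $(\omega_{ihj})_{i\in G_p,\,h\in\Gamma_1}$ is doubly stochastic. We can thus match the members of $G_p$ to the bundles of $S_j$ along positive entries.

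Let agent $i$ receive $A_\gamma$, and let $\gamma'\in\Gamma$ be arbitrary. Using (4) and condition 1, we get
$$v_i(A_\gamma)\ge f_i(\operatorname{hull}(t_\gamma))\ge\hat f_i(t_\gamma)>\hat f_i(t_{\gamma'})-\varepsilon\ge f_i(\operatorname{core}(t_{\gamma'}))-\varepsilon .$$
By the choice of $\varepsilon$, it follows that $v_i(A_\gamma)\ge f_i(\operatorname{core}(t_{\gamma'}))$. Removing at most $2k^2+8k$ items from $A_{\gamma'}$ therefore eliminates her envy. ∎

## 6 Lower Bounds

We first show that interchangeable lots require a bound that is polynomial in $k$. We use a theorem of Manurangsi and Meka [MM26], in the form stated in [Dup26, Theorem 3]. For every $\alpha\in(0,1)$ and every integer $b\ge1$, there are subsets $F_1,\dots,F_b$ of a finite set $\mathcal O$ such that every $A\subseteq\mathcal O$ satisfies
$$\max_{a}\big||A\cap F_a|-\alpha|F_a|\big|\ge\sqrt{b-1}/16 .$$

**Proposition 1.** *For all $k\ge4$ and $w\ge1$, there is an instance with $k$ groups of size $w$ and binary additive agents in which $c$-interchangeable lots require $c\ge\sqrt{\lfloor k/2\rfloor-1}/32$.*

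*Proof.* Take the sets above with $\alpha=1/n$ and $b=\lfloor k/2\rfloor$. For each $a$, the members of one group value exactly the items of $F_a$, and the members of another group value exactly its complement. Any remaining group has zero valuations.

Suppose the lots are $c$-interchangeable, and consider a group whose valued set is $F$. When this group receives a lot $S'$, its poorest member has value at most $|F\cap S'|/w$. Hence every bundle in that allocation contains at most $|F\cap S'|/w+c$ items of $F$.

Each lot $S$ is a union of $w$ bundles, so $|F\cap S|\le|F\cap S'|+wc$. Averaging over $S'$ gives $|F\cap S|\le|F|/k+wc$ for every lot $S$. Consequently, in any one of the EF$c$ allocations, every bundle $A$ satisfies
$$|A\cap F|\le|F|/n+2c .$$

Take a bundle with $|A|\ge m/n$, and apply this inequality to $F_a$ and to its complement. We obtain $\big||A\cap F_a|-|F_a|/n\big|\le2c$ for all $a$, which proves the bound. ∎

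Finally, the assumption of equal sizes cannot be dropped from either theorem.

**Proposition 2.** *Fix any group sizes that are not all equal. For every $m$, there is an instance with identical additive agents and a monotone submodular allocator in which every allocation that is CGEQ1 and EF$c$ has $c\ge m/n-1$.*

*Proof.* Let $v_i(S)=|S|$ and $u(S)=\min\{|S|,1\}$. Choose groups with $|G_p|<|G_q|$. If $|B_p|\ge2$, then every $o\in B_p$ satisfies
$$u(B_p\setminus\{o\})/|G_p|=1/|G_p|>u(B_q)/|G_q|,$$
which violates CGEQ1. So the members of $G_p$ hold at most one item each, while some agent holds at least $m/n$ items. ∎

## 7 Conclusion

For groups of equal size and additive agents, an arbitrary monotone allocator can obtain CGEQ1 with envy bounded in terms of the number of groups alone. The same is true for monotone agents when $n$ is a prime power. With unequal groups, submodularity already rules out any such bound.

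Several questions remain. For interchangeable lots, the optimal bound in the settings of our theorems lies between $\Omega(\sqrt k)$ and $O(k^2)$. Proposition 1 does not apply to a single allocation, so an absolute constant may suffice for equal groups when interchangeability is not required. It is also open whether Theorem 2 holds for all $n$, and whether the lots can be computed efficiently.
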